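# The Photon Cost of Kerr Feedback in One-Mode Quantum Reservoir Computing

Claude

*Autonomous unpublished manuscript*

## Abstract

Light circulating in a nonlinear loop can remember many past inputs at once, but loss erases fine structure in phase space faster than coarse structure. Soh recently argued that one Kerr mode surviving $D$ round-trips can stand in for about $D$ linear modes, at a shot cost linear in the rank of the computed kernel. We determine what this substitution costs when the loop stores a single mode and the readout is linear in its state. Computing an arbitrary Volterra polynomial of fixed order $\nu$ and memory $M$ with polynomially many shots takes a photon-number cutoff

$$\sqrt R+\frac{RM}{M+D},\qquad R=M^{\lceil\nu/2\rceil},$$

up to logarithmic factors. The lower bound holds for every Hamiltonian and every readout degree, and follows from a Weyl-type law for the loss channel. A Kerr mode read through one mean quadrature attains it, provided the Kerr coupling is strong and the current input selects a shaped, randomized drive designed for the target. For quadratic kernels the cost passes through three regimes: $\sqrt M$, $M^2/D$ and $M$. With ancilla-assisted error correction the cost becomes $\sqrt R+R/D$, again with matching bounds. If the reservoir is fixed and only an unrestricted readout observable is trained, both laws hold with $R=M^\nu$.

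## 1 Introduction

A Gaussian optical reservoir needs many modes to form a rich set of products between past inputs. Soh [1] proposed to replace these modes by repeated passes through one Kerr element. In that account the governing resource is the feedback depth $D$, the number of round-trips that the light survives. Depth $D\ge M$ is said to suffice for a quadratic equalizer of memory $M$, and the number of shots is estimated to grow linearly with the kernel rank. We ask how far this exchange can be pushed by any design that stores one mode.

**Why depth alone is not enough.** To output $u_{k-1}u_{k-M}$ at every step, a reservoir must carry about $M$ independent numbers for about $M$ steps. A mode with at most $n$ photons occupies a phase-space area of order $n$. Fitting $R$ independent patterns into this area requires squared wavenumbers of order $R/n$. For $R\gg n$, loss damps such patterns at a rate of order $R/(nD)$. A Hamiltonian can rearrange the patterns, but it cannot restore the volume they span in operator space. This leads to the lower bound, Theorem 1.

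**Why the bound can be reached.** Cut phase space into separated wells of $d$ levels each. Coherences inside a well survive for about $D/d$ round-trips, and the $n/d$ wells contain about $nd$ of them. The choice $d\approx D/M$ saturates the volume bound. When $D<M$, the well populations take over, because the drive can undo the inward drift of the wells. Theorem 2 turns this storage into computation.

**The catch: strong coupling and a designed drive.** The construction uses a polynomially large Kerr coupling and a randomized waveform that depends on the current input. It locates the limit of the architecture, and it does not describe the static, weak-Kerr device of [1]. The randomization cannot be dropped in general (Proposition 1).

**Relation to prior work.** Single-oscillator reservoirs were studied by Govia et al. [2] and Kalfus et al. [3]. Their count of about $n^2$ variables for $n$ levels underlies our term $\sqrt R$. Ehlers et al. [4] proved universality for an atom before a mirror with a polynomial readout. References [5–7] quantify the features of a given reservoir that can be resolved with finitely many shots. The closest tight resource law is that of Baumann, Stein and Linnhoff-Popien [8]: under depolarizing noise, the longest memory of a qubit reservoir is exponential in the number of fresh qubits per step. That law concerns how long any trace of an input can persist. We determine how many signals can persist together under photon loss. To our knowledge the loss-dependent bounds and their matching constructions are new.

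Several tools are borrowed. Past–future rank comes from realization theory [9], and splitting a polynomial at half its degree is standard for branching programs [10]. Lemma 1 combines the Li–Yau argument [11] with the volume method for dissipative dynamics [12]. Lemma 4 is a form of a theorem of Watrous [13]. Our error-correcting code follows Knill, Laflamme and Viola [14]. Kerr universality goes back to Lloyd and Braunstein [15], and Appendix B uses the integration-by-parts method of [16].

Section 2 fixes the model and Section 3 identifies the hard targets. Section 4 bounds storage from both sides. Sections 5 and 6 prove the two theorems, and Section 7 collects the resource accounting.

## 2 Setup and standing hypotheses

**The stored mode.** Let $a$ be the annihilation operator, $\hat n=a^\dagger a$, $q=(a+a^\dagger)/\sqrt2$ and $W(\alpha)=e^{\alpha a^\dagger-\bar\alpha a}$. Let $\Pi$ project onto $\mathcal H_n=\operatorname{span}\{|0\rangle,\dots,|n-1\rangle\}$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. Norms and singular values $\sigma_1\ge\sigma_2\ge\cdots$ of maps on operators refer to $\|\cdot\|_2$.

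The pure-loss channel $\mathcal L_\eta$ has transmissivity $1-\eta$. We set $\eta=1/D$ with $D\ge2$. At a fixed detection floor, this $D$ agrees with the loss-limited depth of [1] up to a constant.

**Hypothesis 1 (One-bin loop).** Starting from the vacuum, the state obeys

$$\rho_{k+1}=\mathcal E_{u_k}\big(\mathcal L_\eta(\rho_k)\big),$$

where the channel $\mathcal E_u$ depends only on the current input. We distinguish three nested classes.

- In a *Kerr loop*, $\mathcal E_u$ is the averaged unit-time evolution under
$$H(t)=\tfrac\chi2a^{\dagger2}a^2+f(t)a^\dagger+\overline{f(t)}\,a .$$
The waveform $f$ is drawn afresh at each step of each shot, from a distribution that depends on $u$.
- In a *Hamiltonian loop*, $\mathcal E_u$ is any mixture of unitary evolutions.
- In an *assisted loop*, $\mathcal E_u$ is any channel. This permits fresh ancillas and error correction.

**Hypothesis 2 (Inputs).** The $u_k$ are independent and identically distributed in a compact set $\mathbb K\subset\mathbb R$, with mean zero and variance one.

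**Hypothesis 3 (Readout and resources).** The output is $\hat y_k=\operatorname{Tr}O\rho_k$ for an observable $O$. At memory $M$, the loop has *shot cost* $S\ge1$ and *cutoff* $n$ if, after a washout and for all input histories,

$$\operatorname{Tr}O^2\rho_k\le S,\qquad \operatorname{Tr}(1-\Pi)\rho_k\le(32MS)^{-2}.\tag{1}$$

Averaging $S/\delta^2$ shots then gives statistical error at most $\delta$. The observable may be a quadrature polynomial of any degree.

**Targets.** Let $\mathcal V(\nu,M)$ be the set of polynomials of degree at most $\nu$ in $u_{k-1},\dots,u_{k-M}$ with coefficients in $[-1,1]$. Throughout, $\nu\ge1$ is fixed, $h=\lceil\nu/2\rceil$ and $M\ge8\nu$. There are two settings.

- In the *programmed* setting, both the loop and $O$ may depend on the target. Here we put $R=M^h$.
- In the *fixed* setting, only $O$ may depend on the target. Here we put $R=M^\nu$.

## 3 Cuts and the discriminating rank

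The matrix rank of a kernel does not measure the storage it needs: $u_{k-1}u_{k-M}$ has rank two. We use the rank across an interval of time.

Choose times $k_1<k_2$ after the washout, with $M/2\le k_2-k_1\le M-1$. The *past* consists of the inputs before $k_1$, and the *middle* of $u_{k_1},\dots,u_{k_2-1}$. The *future* consists of the later inputs together with an independent random label. The label selects a target and a readout time $k\ge k_2$.

**Definition 1.** The selected target value $y$ has a *flat cut of rank* $R_0$ if

$$y=R_0^{-1/2}\sum_{i=1}^{R_0}\phi_i(\text{past})\,\psi_i(\text{future})\tag{2}$$

for orthonormal families $(\phi_i)$ and $(\psi_i)$.

**The programmed witness.** Put $w=\lfloor M/(8h)\rfloor$ and $e=\nu+1-2h\in\{0,1\}$, and define

$$y_k^\star=u_{k-1}^{\,e}\,u_{k-M}\prod_{i=1}^{h-1}\Big(\frac1{\sqrt w}\sum_{j=0}^{w-1}u_{k-2iw-j}\,u_{k-M+2iw+j}\Big).\tag{3}$$

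This target lies in $\mathcal V(\nu,M)$. For $\nu=2$ it is $u_{k-1}u_{k-M}$, the long-lag version of the witness in [1].

Shift the origin of time, and take $k_1=-M+2hw$ and $k_2=-2hw$. Let the label $k'$ be a uniform readout time in $\{0,\dots,w-1\}$. For $k,j_1,\dots,j_{h-1}\in\{0,\dots,w-1\}$ set

$$\phi_{k,j}=u_{k-M}\prod_iu_{k-M+2iw+j_i},\qquad
\psi_{k,j}=\sqrt w\,\mathbf 1[k'=k]\,u_{k-1}^{\,e}\prod_iu_{k-2iw-j_i}.$$

Different factors range over disjoint time windows, and distinct multilinear monomials are orthonormal. Hence (2) holds with $R_0=w^h$.

**The fixed setting.** Take $k_1=-\lceil M/2\rceil$ and $k_2=k=0$. Let the $\phi_i$ be the $R_0=\binom{\lfloor M/2\rfloor}{\nu}$ multilinear monomials of degree $\nu$ in $u_{-M},\dots,u_{k_1-1}$. Let the label $i'$ select one of them uniformly. Then (2) holds with $\psi_i=\sqrt{R_0}\,\mathbf 1[i'=i]$.

In both settings there is a constant $c=c(\nu)>0$ with

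$$8cR\le R_0\le R.\tag{4}$$

## 4 Two lemmas

The first lemma limits how many signals survive loss.

**Lemma 1 (Weyl law for loss).** Restrict $\mathcal L_\eta$ to operators on $\mathcal H_n$. For $1\le s\le n^2$,

$$\prod_{j=1}^s\sigma_j(\mathcal L_\eta)^2\le(1-\eta)^{\,s\left(\frac s{2n}-1\right)}.$$

*Proof.* The characteristic function $\widehat X(\xi)=\operatorname{Tr}XW(\xi)$ satisfies $\int|\widehat X|^2\,d^2\xi/\pi=\|X\|_2^2$. Loss maps it to $\widehat X(\sqrt{1-\eta}\,\xi)\,e^{-\eta|\xi|^2/2}$. Therefore

$$\|\mathcal L_\eta X\|_2^2=\frac1{1-\eta}\int|\widehat X(\xi)|^2e^{-\eta|\xi|^2/(1-\eta)}\,\frac{d^2\xi}\pi .$$

Let $X_1,\dots,X_s$ be orthonormal right singular vectors for the $s$ largest singular values. The density $\sum_j|\widehat X_j|^2$ has total mass $s$. By Bessel's inequality it is everywhere at most $\|\Pi W(\xi)\Pi\|_2^2\le n$.

The Gaussian weight decreases with $|\xi|$. So the weighted integral is largest when the density equals $n$ on the disc $|\xi|^2\le s/n$. This gives

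$$\frac1s\sum_{j\le s}\sigma_j^2\le\frac{n}{s(1-\eta)}\int_0^{s/n}e^{-\eta x/(1-\eta)}dx=1-\eta\Big(\frac s{2n}-1\Big)+O_{n,s}(\eta^2).$$

The geometric mean of the $\sigma_j^2$ obeys the same bound.

The product of the $s$ largest singular values is the norm of the $s$-th exterior power, so it is submultiplicative. Loss preserves the operators on $\mathcal H_n$, and $\mathcal L_\eta=(\mathcal L_{\eta'})^m$ when $1-\eta'=(1-\eta)^{1/m}$. Apply the bound to $\eta'$ and let $m\to\infty$. ∎

The second lemma builds $J$ shift registers of length $P$ inside the mode. It also provides one output cell that a homodyne detector can see.

**Lemma 2 (Storage).** Let $J\ge1$, $P\ge2$, $Q=JP$, $\lambda\ge1+\ln Q$ and $\zeta=e^{-\lambda}$. There are a channel $\mathcal U$ on $\mathcal H_n$ and traceless Hermitian operators $Y$ and $Z_{j,m}$ ($0\le j<J$, $0\le m<P$), supported on $\mathcal H_{n-1}$, such that:

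- **(a)** $\|\mathcal U\mathcal L_\eta Z_{j,m}-Z_{j,m+1}\|_1\le\zeta$ for $m<P-1$, and $\|\mathcal U\mathcal L_\eta Y\|_1\le\zeta$;
- **(b)** $\frac12|v|\le\|\sum v_{j,m}Z_{j,m}+v_{\rm out}Y\|_2\le\frac32|v|$ for every real vector $v$;
- **(c)** $|\operatorname{Tr}qZ_{j,m}|\le\zeta$ and $|\operatorname{Tr}qY-1|\le\zeta$;
- **(d)** $\mathcal U$ preserves the population of $|n-1\rangle$.

One can take $\mathcal U$ to be a mixture of unitaries with $n=O\big(\lambda(\sqrt Q+\frac{QP}{P+D})\big)$, or a general channel with $n=O\big(\lambda^4(\sqrt Q+Q/D)\big)$.

*Proof.* We first work with $B$ separate oscillators of $d$ levels each, called wells. Operators are block diagonal on $\mathbb C^B\otimes\mathbb C^d$, and loss acts within each block. Appendix A places the wells at points $\alpha_b$ in the phase space of one mode, using

$$n=O\big(B(d+\lambda)\big).\tag{5}$$

It transfers (a)–(c) to that mode and supplies (d). In well $b$, the quadrature acts as $q+\sqrt2\operatorname{Re}\alpha_b$.

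Reserve one well for $Y=(|0\rangle\langle1|+|1\rangle\langle0|)/\sqrt2$, so that $\operatorname{Tr}qY=1$. Loss rescales $Y$. Flipping the sign of $|1\rangle$ in this well with probability $1/2$ then annihilates it. The registers use one of three designs.

*Design I: populations.* Take $d=2$ and $Q$ pairs of wells indexed by $(j,m)$. The two wells of a pair have equal $\operatorname{Re}\alpha_b$. Let $\sqrt2Z_{j,m}$ be the difference of their vacuum projectors, and permute the pairs by $m\mapsto m+1\bmod P$. Loss fixes each vacuum, so (a)–(c) hold exactly. Here $n=O(\lambda Q)$. This proves the first size bound when $D<48P$, and the second when $D=O(\lambda^2)$.

*Design II: coherences.* Let $D\ge48P$, and put

$$p=\min\{\lfloor D/(48P)\rfloor,\lceil\sqrt Q\rceil\},\qquad d=2p+1.$$

Use $\lceil Q/p^2\rceil$ wells, numbered from zero. For $0\le x,y<p$ and $l=x+py+p^2b$, put $E_l=|b,x\rangle\langle b,p+1+y|$.

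Let $\omega=e^{2\pi i/P}$. Let $\mathcal R$ be conjugation by a diagonal unitary with phase $\omega^{x+p^2b}$ on $|b,x\rangle$ and phase $\omega^{-py}$ on $|b,p+1+y\rangle$. Then $\mathcal RE_l=\omega^lE_l$. Define

$$X_j=\frac1{\sqrt{2P}}\sum_{l=jP}^{jP+P-1}(E_l+E_l^\dagger).$$

By Fourier orthogonality, the operators $\mathcal R^mX_j$ with $0\le m<P$ are orthonormal.

Put $\mathcal S=\mathcal R\mathcal L_\eta$ and $Z_{j,m}=\mathcal S^mX_j$, so that (a) is exact. Both $\mathcal R$ and loss preserve the difference between the two level indices of a matrix element. In $X_j$ that difference has magnitude at least two, which gives (c).

For (b), the generator $X\mapsto aXa^\dagger-\frac12\{\hat n,X\}$ of loss has norm at most $2d$. It acts for time $-\ln(1-\eta)\le2\eta$. Thus $\mathcal F=\mathcal S-\mathcal R$ satisfies $\|\mathcal F\|\le e^{4\eta d}-1$. Telescoping gives

$$\sum_{j,m}v_{j,m}(\mathcal S^m-\mathcal R^m)X_j=\sum_{i=0}^{P-2}\mathcal S^i\mathcal F\sum_{j,\;m>i}v_{j,m}\mathcal R^{m-1-i}X_j .$$

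Each inner sum has norm at most $|v|$, and $\|\mathcal S\|\le1+\|\mathcal F\|$. The total therefore has norm at most

$$(e^{4\eta dP}-1)|v|\le(e^{1/4}-1)|v|<|v|/2 .$$

This proves (b). By (5), $n=O(\lambda Q/p)$, which is the first size bound.

*Design III: corrected coherences.* Let $r=\lceil C\lambda\rceil$ for a large constant $C$. Take the first $2p(r+2)+1$ levels divisible by $r+1$, so that $d=O(p\lambda^2)$. Choose the largest $p\le\lceil\sqrt Q\rceil$ for which $\eta d\le1/2$. If there is none, then $D=O(\lambda^2)$ and Design I applies.

Assign to each chosen level its probabilities of losing $0,\dots,r$ photons, a point of $\mathbb R^{r+1}$. Tverberg's theorem [17] says that any $2p(r+2)+1$ points of $\mathbb R^{r+1}$ can be split into $2p+1$ classes whose convex hulls share a point. Call that point $(\pi_0,\dots,\pi_r)$. The square roots of the convex weights define codewords $|c_0\rangle,\dots,|c_{2p}\rangle$ with disjoint supports.

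The Kraus operators $L_i$ for the loss of $i$ photons then satisfy

$$\langle c_x|L_i^\dagger L_{i'}|c_y\rangle=\delta_{xy}\delta_{ii'}\pi_i\qquad(i,i'\le r).$$

Different $i$ lead to different residues modulo $r+1$, so a recovery channel can identify and reverse these errors. Larger losses have probability at most $(\eta d)^{r+1}\le2^{-r}$.

Define $X_j$ and $\mathcal R$ as in Design II, with codewords in place of levels. Apply the recovery before $\mathcal R$, and put $Z_{j,m}=\mathcal R^mX_j$. Then (b) and (c) are exact. The error in (a) is at most $2^{1-r}\sqrt{Bd}$, which is below $\zeta/2$ for large $C$. Finally $n=O(\lambda^2Q/p)$, which is the second size bound. ∎

## 5 Main lower bound

**Theorem 1 (Photons, depth and shots).** Assume Hypotheses 1–3. Suppose that, at every time after the washout, a loop with cutoff $n$ and shot cost $S$ has root-mean-square error at most $1/2$ on either

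1. the witness (3), with $R=M^h$; or
2. every target in $\mathcal V(\nu,M)$, each with its own readout, with $R=M^\nu$.

Then

$$n^2\ge cR\qquad\text{and}\qquad 256\,nRS^2\ge\exp\Big[\frac tD\Big(\frac{cR}n-1\Big)\Big],\tag{6}$$

where $t=M/2$ for Hamiltonian loops and $t=1$ for assisted loops.

*Proof.* Use the cut of Section 3. The middle is independent of the past and the future, and $y$ does not depend on it. We may therefore fix the middle inputs so that the conditional error is at most $1/2$.

*Clipping.* Clip the spectrum of each readout to $[-2S,2S]$. Since $(|x|-2S)_+\le x^2/(8S)$, the output changes by at most $1/8$.

*Truncation.* Insert the map $X\mapsto\Pi X\Pi$ at times $k_1,\dots,k_2$. The gentle measurement inequality states that

$$\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{\operatorname{Tr}(1-\Pi)\rho}.$$

All the maps involved contract the trace norm. By telescoping, the total error is at most the sum of these quantities over the *untruncated* states. There are at most $M$ terms, so by (1) the output changes by at most $2S\cdot2M/(32MS)=1/8$.

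*Factorization.* The modified output is within $3/4$ of $y$ in $L^2$, and it has the form

$$F(\text{past},\text{future})=\operatorname{Tr}\big[O'\,\mathcal M(\Pi\rho_{k_1}\Pi)\big].$$

Here $\mathcal M$ is the truncated evolution through the middle. The operator $O'$ is the clipped readout, pulled back to time $k_2$ and compressed to $\mathcal H_n$. It depends only on the future, and $\|O'\|_2\le2S\sqrt n$. The operator $\Pi\rho_{k_1}\Pi$ depends only on the past, and its Hilbert–Schmidt norm is at most one.

View $F$ as an integral operator from $L^2(\text{past})$ to $L^2(\text{future})$. It factors through $\mathcal M$, so

$$\operatorname{rank}F\le n^2,\qquad\sigma_s(F)\le2S\sqrt n\,\sigma_s(\mathcal M).\tag{7}$$

*What the target requires.* By (2), $y$ has $R_0$ singular values equal to $R_0^{-1/2}$. Put $s=\lceil R_0/4\rceil$. Mirsky's inequality [18] states that $\sum_j(\sigma_j(y)-\sigma_j(F))^2\le\|y-F\|_2^2$. If $\sigma_s(F)<1/(8\sqrt{R_0})$, the indices $s,\dots,R_0$ alone contribute at least $\frac34(\frac78)^2>(\frac34)^2$. Hence

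$$\sigma_s(F)\ge\frac1{8\sqrt{R_0}}.\tag{8}$$

In particular $n^2\ge s\ge cR$.

*What loss permits.* The second inequality in (6) is trivial unless $cR>n$, and in that case $s>2n$ by (4). In a Hamiltonian loop, both $\mathcal E_u$ and the compression contract $\|\cdot\|_2$. The map $\mathcal M$ contains at least $M/2$ loss steps. Lemma 1 and submultiplicativity give

$$\sigma_s(\mathcal M)^2\le\Big(\prod_{j\le s}\sigma_j(\mathcal M)^2\Big)^{1/s}\le\exp\Big[-\frac tD\Big(\frac s{2n}-1\Big)\Big]\tag{9}$$

with $t=M/2$. In an assisted loop, absorb everything after the first loss step into $O'$. Then $\mathcal M=\mathcal L_\eta$, the bound on $\|O'\|_2$ is unchanged, and (9) holds with $t=1$. Combining (4) and (7)–(9) proves (6). ∎

**Remark 1 (The collision model of [1]).** In the model simulated in [1], a freshly prepared mode interacts with a one-bin register and is then measured. Only the register carries memory between steps. The proof covers a readout on the fresh mode, because it uses only the pulled-back observable. The bound $n^2\ge cR$ uses no property of loss, so it applies to that model as it stands. The assisted bound applies when the register loses a fraction $1/D$ between steps.

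**Remark 2 (Several bins).** Suppose $\ell$ modes are stored, each losing a fraction $\eta$ per step, and $\Pi$ restricts each to $n$ levels. In Lemma 1 the density bound becomes $n^\ell$ and the prefactor becomes $(1-\eta)^{-\ell}$. The extremal ball has squared radius $(\ell!\,s)^{1/\ell}/n$, and the mean of $|\xi|^2$ over it is at least $s^{1/\ell}/(2n)$. The same proof gives

$$n^{2\ell}\ge cR,\qquad256\,n^\ell RS^2\ge\exp\Big[\frac tD\Big(\frac{(cR)^{1/\ell}}{2n}-\ell\Big)\Big].$$

## 6 Constructive attainment of the bound

We first write the target as a shift-register recursion. We then implement its input-dependent part as a weak perturbation of the storage dynamics.

Let $x$ collect $J$ registers with positions $0,\dots,P-1$, where $P>M$, and one output cell. The shift $N$ advances each register by one position, discards its last entry, and clears the output cell.

**Lemma 3 (Shift-register form).** For every target in $\mathcal V(\nu,M)$ there is a recursion

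$$x_{k+1}=(1+A(u_k))Nx_k+\beta(u_k),\qquad x_0=0,\tag{10}$$

with $J=O(M^{h-1})$, whose output cell equals $y_k$ for $k\ge M$. Each register has a level in $\{1,\dots,\nu\}$, and the output has level $\nu+1$. The matrix $A(u)$ strictly raises the level and reads only positions at most $M$. The entries of $A$ and $\beta$ are $O(1)$, and those of $x_k$ are polynomially bounded in $M$.

With $J=O(M^{\nu-1})$, one such recursion holds every nonconstant monomial of $\mathcal V(\nu,M)$ in a position below $M$.

*Proof.* Write each monomial of $y_{k+1}$ as $u_{t_0}^{e_0}\cdots u_{t_\ell}^{e_\ell}$ with $t_0<\dots<t_\ell=k$, where only $e_\ell$ may vanish. Then $\ell\le\nu$. There are $O(1)$ exponent patterns, and each gets its own registers. Fix a pattern, put $g_i=t_i-t_{i-1}\in\{1,\dots,M\}$, and let $K(g)$ be the coefficient. If $\ell=0$, let $\beta$ write the term directly to the output.

Otherwise, level $i$ carries a value from time $t_{i-1}$ to time $t_i$ as follows.

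| Level | Register indexed by | Written at position | Read at position |
|---|---|---|---|
| $i\le h$ | $(g_1,\dots,g_{i-1})$ | $0$ | $g_i$ |
| $i>h$ | $(g_{i+1},\dots,g_\ell)$ | $M-g_i$ | $M$ |

In both cases a value is read exactly $g_i$ steps after it is written. Since $\ell\le2h$, each level has at most $M^{h-1}$ registers.

Let $\beta$ write $u^{e_0}$ to level one. Let $A$ link each reading location of level $i$ to every compatible writing location of level $i+1$, or to the output if $i=\ell$. Each such link has weight $u^{e_i}$. For $i=\min(h,\ell)$, the two ends of a link determine all the gaps, and we multiply its weight by $K(g)$. Every gap sequence then corresponds to exactly one path to the output, carrying the required monomial. The number of paths to any cell is polynomial in $M$.

For the last assertion, use the first row of the table at every level up to $\nu$, for all exponent patterns, and omit $K$. ∎

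Let $\Omega(X)=\operatorname{Tr}(X)I/n$ be the completely depolarizing channel on $\mathcal H_n$.

**Lemma 4 (Weak maps; cf. [13]).** Let $\Phi$ map Hermitian operators on $\mathcal H_n$ linearly to traceless Hermitian operators, with $\Phi(I)=0$ and $\|\Phi\|\le n^{-4}$. Then $\Omega+\Phi$ is a mixture of unitary evolutions.

*Proof.* Let $\pi(V)$ be conjugation by $V\in SU(n)$ on traceless Hermitian operators. This representation is orthogonal and absolutely irreducible. Schur orthogonality gives $\int\pi\,dV=0$ and $\int\pi_{ij}\pi_{i'j'}\,dV=\delta_{ii'}\delta_{jj'}/(n^2-1)$. The function

$$1+(n^2-1)\operatorname{tr}\big(\Phi^{\mathsf T}\pi(V)\big)$$

is at least $1-(n^2-1)^2\|\Phi\|\ge0$ and has Haar integral one. Averaging conjugation against it fixes $I$ and acts as $\Phi$ on traceless operators. ∎

**Theorem 2 (Constructive realization).** Fix $\nu$, $\mathbb K$ and $\delta\in(0,1/2]$. In either setting, every target in $\mathcal V(\nu,M)$ can be computed to within $\delta$, for all input histories and all times after a washout, by

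1. a Kerr loop with cutoff $n=O\Big(\big(\sqrt R+\frac{RM}{M+D}\big)\log^3(MD)\Big)$;
2. an assisted loop with cutoff $n=O\big((\sqrt R+R/D)\log^5(MD)\big)$.

The shot cost and washout are polynomial in $MD$. For the Kerr loop, so are $\chi$ and the drive amplitude. In the programmed setting the readout has the form $O=w_0+w_1q$. In the fixed setting it is a bounded observable.

*Proof.* Let $\lambda$ be an integer to be chosen, and set $\zeta=e^{-\lambda}$, $P=M\lambda$ and $\mu=1/M$. Below, "poly" means a quantity bounded by $C(MD\lambda)^C$, with $C$ independent of $M$, $D$, $\lambda$ and the target.

Take $J$ from Lemma 3, so that $Q=O(R\lambda)$. Take $\mathcal U$, $Z_{j,m}$ and $Y$ from Lemma 2.

*A stationary background.* Define

$$\mathcal T=(1-\mu)\,\mathcal U\mathcal L_\eta+\mu\,\Omega .$$

This channel contracts the trace norm of traceless Hermitian operators by the factor $1-\mu$. Let $\rho_*$ be its fixed state. By (d), the top population $p_*=\langle n-1|\rho_*|n-1\rangle$ obeys

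$$p_*=(1-\mu)(1-\eta)^{n-1}p_*+\mu/n .$$

Hence $1/n-p_*\ge\eta/(2n)$. The functional

$$\theta_*(X)=\frac{\operatorname{Tr}X/n-\langle n-1|X|n-1\rangle}{1/n-p_*}$$

therefore has norm poly. It equals one on $\rho_*$ and vanishes on $I$, on $Y$ and on every $Z_{j,m}$.

*Writing and reading.* Put

$$\Gamma x=\sum_{j,m}x_{j,m}(1-\mu)^mZ_{j,m}+x_{\rm out}Y .$$

By (a) and $(1-\mu)^P\le\zeta$, every $x$ of size poly satisfies

$$\|\mathcal T\Gamma x-\Gamma Nx\|_1\le\zeta\,\mathrm{poly}.\tag{11}$$

For $m\le M$, define $\theta_{j,m}(X)$ as follows. Project $X-\theta_*(X)\rho_*$ orthogonally onto the span of $Y$ and the $Z$'s, take the coefficient of $Z_{j,m}$, and multiply by $(1-\mu)^{-m}\le4$. By (b), this functional is well defined and has norm poly. It satisfies

$$\theta_{j,m}(I)=0,\qquad\theta_{j,m}(\rho_*+\Gamma x)=x_{j,m}.\tag{12}$$

*The input-dependent step.* Rescale the cells of level $i$ in (10) by $\varepsilon^i$, where $0<\varepsilon\le1$. Every write raises the level, so the entries of $A$ and $\beta$ become $O(\varepsilon)$. Define

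$$\Phi_u(X)=\Gamma\big(A(u)\theta(X)+\beta(u)\theta_*(X)\big).$$

This uses only the $\theta_{j,m}$ with $m\le M$, so $\|\Phi_u\|\le\varepsilon\,\mathrm{poly}$. Choose $\varepsilon=1/\mathrm{poly}$ so that $(M-1)\|\Phi_u\|\le n^{-4}$ for all $u\in\mathbb K$. By Lemma 4,

$$\mathcal E_u=\Big[(1-\mu)\,\mathrm{id}+\mu\big(\Omega+(M-1)\Phi_u\big)\Big]\,\mathcal U$$

is a channel on $\mathcal H_n$. It is a mixture of unitaries whenever $\mathcal U$ is. Since $\Phi_u\Omega=0$,

$$\mathcal E_u\mathcal L_\eta=(\mathrm{id}+\Phi_u)\,\mathcal T .$$

*Tracking the recursion.* Put $\tilde\rho_k=\rho_*+\Gamma x_k$. Equations (10)–(12) give

$$\|\mathcal E_{u_k}\mathcal L_\eta\tilde\rho_k-\tilde\rho_{k+1}\|_1\le\zeta\,\mathrm{poly}.$$

Each step contracts the trace norm of traceless Hermitian operators by a factor at most $(1+\sqrt n\,\|\Phi_u\|)(1-\mu)\le1-\mu/2$. Start the loop at any time from any state on $\mathcal H_n$. After $2M\lambda$ or more steps,

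$$\|\rho_k-\tilde\rho_k\|_1\le\zeta\,\mathrm{poly}.\tag{13}$$

*Readout.* In the programmed setting, (c) gives, for $k\ge M$,

$$\big|\operatorname{Tr}q\tilde\rho_k-\operatorname{Tr}q\rho_*-\varepsilon^{\nu+1}y_k\big|\le\zeta\,\mathrm{poly}.$$

Take $O=\varepsilon^{-\nu-1}(q-\operatorname{Tr}q\rho_*)$. In the fixed setting, each nonconstant monomial equals $\varepsilon^{-i}\theta_{j,m}(\tilde\rho_k)$ for some cell of some level $i$. The target is then the expectation in $\tilde\rho_k$ of an observable of norm poly.

In both settings the output error is at most $e^{-\lambda}\mathrm{poly}$ and the shot cost is poly. Choose $\lambda=\lceil C'\ln(MD)\rceil$, with $C'$ so large that this error is at most $\delta/2$ and $\lambda\ge1+\ln Q$. Lemma 2 gives the stated cutoffs. This proves part 2, and it proves part 1 with a Hamiltonian loop in place of a Kerr loop. Appendix B replaces the unitaries by Kerr waveforms. ∎

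**Remark 3.** The encoder has no memory. At $\chi=0$ the mean quadrature of a Kerr loop is a sum of functions of single inputs, whatever the waveform distributions. Every cross-time product in the programmed construction is therefore due to the Kerr term.

## 7 The resource ledger

**Corollary 1 (Photon cost).** Fix $\nu$, $\mathbb K$, an accuracy $\delta\in(0,1/2]$ and a sufficiently large constant $C$. Under Hypotheses 1–3 with $S\le(MD)^C$, the least cutoff that serves all of $\mathcal V(\nu,M)$ is, up to powers of $\log(MD)$,

$$\sqrt R+\frac{RM}{M+D}\quad\text{for Kerr or Hamiltonian loops},\qquad\sqrt R+\frac RD\quad\text{for assisted loops}.$$

*Proof.* Theorem 2 gives the upper bounds. For the lower bounds we may assume $n\le R$. Taking logarithms in (6) gives $cR/n\le1+O\big((D/t)\log(MD)\big)$. Combine this with $n^2\ge cR$. ∎

For programmed quadratic kernels, $R=M$. Up to logarithms, the cost of a Kerr loop is then:

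| Memory | Cutoff needed and sufficient | Storage that attains it |
|---|---|---|
| $M\le D^{2/3}$ | $\sqrt M$ | coherences in few wells |
| $D^{2/3}\le M\le D$ | $M^2/D$ | coherences in many wells |
| $M\ge D$ | $M$ | well populations |

At $M=D$, the case emphasized in [1], one mode can realize any quadratic kernel, but it needs a cutoff of about $D$ photons. Error correction lowers this to about $\sqrt D$. Memory far beyond $D$ is also available, at a proportional cost in photons.

**Corollary 2 (Few photons).** Suppose that $\operatorname{Tr}\rho_ke^{\hat n/\bar n}\le C_0$ for all histories, with $\bar n$ and $C_0$ fixed. Computing $u_{k-1}u_{k-M}$ with root-mean-square error at most $1/2$ requires $S\ge e^{\Omega(\sqrt M)}$ as $M\to\infty$, for every one-bin loop and every depth. For Hamiltonian loops of fixed depth it requires $S\ge e^{\Omega(M)}$.

*Proof.* Put $X=\ln(MS)$. By Markov's inequality, (1) holds with $n=O(X)$. The first inequality in (6) gives $X=\Omega(\sqrt M)$. At fixed $D$, the second gives $M(c'M/X-1)=O(X)$ for a constant $c'>0$. This forces $X=\Omega(M)$. ∎

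A shot count linear in the kernel rank therefore cannot hold for general kernels in a one-bin loop with such tails.

**Proposition 1 (Deterministic drives cost more).** Let the inputs be uniform in $\{\pm1\}$. Suppose each target in $\mathcal V(\nu,M)$ is computed with root-mean-square error at most $1/2$ by some loop with resources $(n,S)$ in which $\mathcal E_{+1}$ and $\mathcal E_{-1}$ are unitary. Then $n^2\log(nMS)=\Omega(M^\nu)$.

*Proof.* Consider the $2^{\binom M\nu}$ homogeneous multilinear targets of degree $\nu$ with coefficients $\pm1$. Any two are at $L^2$ distance at least $2$.

For each target, fix the inputs older than $M$ steps so that the conditional error is at most $1/2$. Clip and truncate as in Theorem 1, now with $M+1$ projections. This changes the output by at most $\frac18+\frac17$.

The result is specified by four $n\times n$ matrices: a subnormalized state, two contractions, and an observable of norm at most $2S$. Rounding their entries to precision $(nMS)^{-O(1)}$ changes the output by at most $1/8$. The total error is below one, so distinct targets have distinct rounded descriptions. There are only $(nMS)^{O(n^2)}$ descriptions. ∎

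For $\nu=2$, $D=M^{3/2}$ and polynomially many shots, a deterministic drive thus needs at least about $M$ photons. A randomized drive needs only about $\sqrt M$.

## 8 Discussion

The exchange of modes for round-trips proposed in [1] has a definite price in photons. Loss contracts volumes in operator space at a rate that no Hamiltonian can offset, and a driven Kerr mode saturates the resulting bound up to logarithms. The construction also realizes every fixed Volterra order, to any accuracy, at readout degree one. This gives the all-order degree economy asked about in [1], for loops with designed drives and strong coupling.

**Scope.** The matching bounds concern one stored mode and a readout linear in its state. They exclude external classical memory, retuning of the loop between shots, and nonlinear processing of several estimated means. Loss is placed in the delay line, and the Kerr segment is lossless. The lower bounds concern hard targets, so they do not prevent a few-photon device from producing some particular kernel of high matrix rank. The results are asymptotic, and we have not optimized the polynomials that bound the shots and the coupling.

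**Open questions.** (i) Can a static Kerr loop with a single pulse shape attain the lower bound for the one target $u_{k-1}u_{k-M}$? (ii) How does the law change when the Kerr-to-loss ratio is bounded? (iii) Is the several-bin bound of Remark 2 attained by one Kerr element shared among the bins?

## Appendix A. Placing the wells in one mode

Put the $\alpha_b$ on a square grid of spacing $\Delta=C_1\sqrt{d+\lambda}$, so that $|\alpha_b|^2=O(B\Delta^2)$. Place the two wells of each pair in Design I in the same column. For $\gamma\in\{1,\sqrt{1-\eta}\}$ define $V_\gamma|b,i\rangle=W(\gamma\alpha_b)|i\rangle$. Displacement covariance of loss gives, for block-diagonal $X$, the exact identity

$$\mathcal L_\eta(V_1XV_1^\dagger)=V_{\sqrt{1-\eta}}\;\mathcal L_\eta(X)\;V_{\sqrt{1-\eta}}^\dagger ,\tag{14}$$

where loss acts blockwise on the right.

We use $W(\alpha)=e^{-|\alpha|^2/2}e^{\alpha a^\dagger}e^{-\bar\alpha a}$, and the bound $\|a\|\le\sqrt d$ on $\mathcal H_d$. For $i,i'<d$ these give

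$$|\langle i|W(\alpha)|i'\rangle|\le e^{-|\alpha|^2/2+2|\alpha|\sqrt d},\qquad\|2^{\hat n}W(\alpha)|i\rangle\|\le e^{3|\alpha|^2+3d}.$$

The second estimate follows from $2^{\hat n}W(\alpha)=e^{3|\alpha|^2/2}\,W(2\alpha)\,e^{2\bar\alpha a}\,2^{\hat n}e^{-\bar\alpha a}$.

The first estimate bounds the overlaps between different wells. The second bounds their weight outside $\mathcal H_{n-1}$. Given any constant $C_3$, choose $C_1$ large and then $n=\lceil C_2B\Delta^2\rceil$ with $C_2$ large. Both quantities are then at most $e^{-C_3\lambda}$.

In all three designs $Bd=e^{O(\lambda)}$. Projecting $V_\gamma$ to $\mathcal H_{n-1}$ and taking the polar part therefore gives isometries $\tilde V_\gamma$ into $\mathcal H_{n-1}$ with $\|\tilde V_\gamma-V_\gamma\|\le e^{-C_4\lambda}$, where $C_4$ is as large as we wish.

Embed each operator $X$ as $\tilde V_1X\tilde V_1^\dagger$. This preserves tracelessness and (b) exactly. For each unitary $U_0$ of the well model, choose a unitary $U$ on $\mathcal H_n$ that fixes $|n-1\rangle$ and satisfies

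$$U\tilde V_{\sqrt{1-\eta}}=\tilde V_1U_0 .$$

For Design III, first test whether the state lies in the range of $\tilde V_{\sqrt{1-\eta}}$. If it does, decode it, apply the well channel, and re-embed with $\tilde V_1$. Otherwise do nothing. Property (d) holds in every case.

By (14), the additional error in (a) is $O(e^{-C_4\lambda}\|X\|_1)$. The additional error in (c) is $O(e^{-C_4\lambda}\sqrt n\,\|X\|_1)$, because $\|qV_1\|$ and $\|q\tilde V_1\|$ are $O(\sqrt n)$. Since $\|X\|_1\le\frac32\sqrt{Bd}$, both errors are below $\zeta/2$ for large $C_4$.

## Appendix B. Synthesis by a driven Kerr mode

**One unitary.** Let $V\in SU(n)$ and $\chi\in2\pi\mathbb N$. We find a waveform with $|f|\le2\pi n^2$ whose propagator is within $O(n^4/\chi)$ of $V\oplus1$, in operator norm on the whole Fock space.

Elimination on adjacent levels, followed by Euler angles, writes $V$ as a product of $N_g\le2n^2$ rotations $e^{-iG}$. Each has $G=z|m+1\rangle\langle m|+\mathrm{h.c.}$, with $m\le n-2$ and $|z|\le\pi$. Give each rotation a time interval of length $1/N_g$, and on it set

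$$f(t)=N_g\,z\,e^{-i\chi mt}/\sqrt{m+1}.$$

Pass to the interaction picture of the Kerr term, whose own propagator is the identity at $t=1$. The Hamiltonian becomes $H_I=N_gG+H'(t)$, where

$$H'(t)=N_gz\sum_{l\ne m}\sqrt{\tfrac{l+1}{m+1}}\;e^{i\chi(l-m)t}\,|l+1\rangle\langle l|+\mathrm{h.c.}$$

Let $F(t)$ be the integral of $H'$ from the start of the interval. Integration divides the $l$-th entry by $\chi|l-m|$, up to a factor of two. Also $(l+1)/(m+1)\le1+|l-m|$. Both $F$ and $H_I$ are tridiagonal, so

$$\|F\|=O(N_g/\chi),\qquad\|FH_I\|=O(N_g^2/\chi).$$

Let $U$ and $U_0$ be the propagators of $H_I$ and $N_gG$. On finite Fock vectors, where the Dyson series converges,

$$\frac d{dt}\big[U_0^\dagger(1+iF)U\big]=U_0^\dagger\,(FH_I-N_gGF)\,U .$$

Each interval thus contributes an error $O(N_g/\chi)$, and the total is $O(n^4/\chi)$.

**All times.** Replace each unitary in $\mathcal E_u$, normalized to lie in $SU(n)$, by its waveform. The Kerr term conserves photon number, so $|d\langle\hat n\rangle/dt|\le2|f|\langle\hat n\rangle^{1/2}$. In one step, loss multiplies $\langle\hat n\rangle^{1/2}$ by $\sqrt{1-\eta}$ and the drive adds at most $2\pi n^2$. Hence

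$$\langle\hat n\rangle\le E:=(4\pi n^2D)^2$$

at all times and for every $\chi$. In particular the shot cost has a bound $S=\mathrm{poly}$ that does not depend on $\chi$.

Take $T\ge2M\lambda$ and $k\ge2T$. Replace the last $2T$ steps before time $k$ by the ideal mixtures of unitaries $V\oplus1$. This changes $\rho_k$ by $O(Tn^4/\chi)$ in trace norm.

The ideal unitaries conserve $(\hat n-n+1)_+$. This function of $\hat n$ is convex and vanishes at zero, so loss multiplies its mean by at most $1-\eta$. After $T$ ideal steps the weight outside $\mathcal H_n$ is therefore at most $Ee^{-T/D}$. By gentle measurement, the state is then within $O(\sqrt E\,e^{-T/2D})$ of a state on $\mathcal H_n$. The remaining $T$ ideal steps bring that state within the bound (13).

So $\rho_k$ lies within

$$\xi=O\big(Tn^4/\chi+\sqrt E\,e^{-T/2D}\big)$$

in trace norm of a state on $\mathcal H_n$ that satisfies (13). Its weight outside $\mathcal H_n$ is at most $\xi$. A bounded readout changes by at most $\|O\|\xi$. Clipping $q$ at $\sqrt{E/\xi}$ shows that $\langle q\rangle$ changes by $O(\sqrt{E\xi})$.

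Choosing first $T$ and then $\chi$ polynomially large makes $\xi$ smaller than any prescribed inverse polynomial. This secures (1) and adds at most $\delta/2$ to the output error, which completes the proof of Theorem 2.
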